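# Quadratic Multi-Agent Systems under a Declining Cap: A Speed Limit for Social Shaping and Programmable Price Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study competitive equilibria of multi-agent systems (MAS) with controllable linear dynamics, quadratic utilities and quadratic consumption when the total supply is phased out, with $C(t+1)/C(t)\to r^2$. Let $\varrho$ be the largest value of $\min(|\mu|,1/|\mu|)$ over the agents' open-loop eigenvalues $\mu$. If $r>\varrho$, an equilibrium exists from every interior feasible initial state, and bounding the utility weights keeps the price below any given threshold forever. If $r<\varrho$, this fails for almost every initial state: for generic, sufficiently small state weights, every equilibrium price satisfies $\limsup\lambda_t^{1/t}=\varrho/r$. Next, we show that bounded prices need not settle. For every $r\in(0,1)$ and every continuous piecewise affine self-map of a cube, we construct a MAS with $\varrho=0$ whose unique price, sampled periodically, reproduces each orbit exactly from a suitable initial state. For rational $r$, this gives a fixed MAS in which it is undecidable, given the initial state, whether the price stays affordable and whether it eventually vanishes.

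## I. Introduction

A competitive equilibrium allocates a shared resource efficiently, but its price may be more than the agents can afford. *Social shaping* restricts the admissible utility functions so that the price stays below an agreed threshold [2], [3]. Salehi, Chen, Ratnam, Petersen and Shi [1] developed this idea for agents with linear dynamics. Over a finite horizon, they showed that small state weights give affordable prices. Over an infinite horizon, they showed that the price is zero after finitely many steps, provided the supply is bounded away from zero.

One of the two applications in [1] is carbon permit trading. A cap that aims at zero emissions violates that proviso by design. We therefore ask: *how fast can the cap be phased out before social shaping stops working, and what can the price do under a slower phase-out?*

In this paper, we answer the first question by a threshold that depends only on the open-loop poles. With $r$ and $\varrho$ as in the abstract, shaping succeeds at every interior feasible initial state if $r>\varrho$, and fails at almost every initial state if $r<\varrho$. Thus a single pole at $0.99$ limits the decline of the cap to about 2% per step, and a single integrator excludes every geometric decline. The failure occurs for arbitrarily small state weights, which are the preferences that shaping selects. We do not treat $r=\varrho$, and we do not claim that equilibria exist when $\varrho=1$.

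For the second question, we show that under any geometric decline, however slow, suitably constructed agents with $\varrho=0$ make the sampled price iterate a prescribed continuous piecewise affine map. The price can then be chaotic, and its long-run behavior undecidable. The construction uses special initial states, and its state dimension grows as $r\to1$.

The closest earlier work is [1]. Its finite-horizon bounds are sufficient conditions, and they are uniform in the horizon when all $\|A_i\|<r$. We replace the norm by a spectral quantity, allow unstable agents, and prove a converse. Eventual inactivity of fixed constraints is classical in constrained linear quadratic regulation (LQR) [4], [5]. The number $\varrho$ comes from the reflection of unstable poles under expensive control [6], and our estimates use the Lyapunov–Perron method.

Rescaling by $r^t$ turns a geometric cap into a discount factor $r^2$. Boldrin and Montrucchio [7] showed that any smooth map is an optimal policy for some concave utility under heavy discounting. Nishimura and Yano [8] obtained chaos under light discounting and in dynamic linear programs. Here the utility is quadratic, there is one constraint per step, and the object prescribed is the price.

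Piecewise affine maps can be realized by static parametric programs [9]. Stability is undecidable for saturated linear systems [10] and, by a recent result of Löfberg, for linear model predictive control [11]. Those results concern a prescribed feedback or a repeatedly solved finite-horizon problem, whereas our agents anticipate the entire future. We borrow the encoding of circuit gates by squares with geometrically decreasing weights; see Fearnley et al. [12], who also use auxiliary variables to absorb truncation. Our gates cancel the influence of the future on the simulated state exactly, while the problem stays strictly convex and time invariant.

Section II formulates the problem, and Section III characterizes equilibria. Section IV proves the speed limit, and Section V constructs the price trajectories. Section VI gives two explicit examples, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $|\cdot|_1$ is the $\ell^1$ norm, and $\xi^\pm=\max(\pm\xi,0)$. For a positive sequence $w$, put $\|y\|_w=\sup_{t\ge0}\|y(t)\|/w_t$. A matrix is Schur if its eigenvalues lie in the open unit disc.

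## II. Problem Formulation

### A. The Dynamic Multi-agent Model

We use the quadratic model of [1]. Agent $i\in\{1,\dots,n\}$ has dynamics
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i(t)\in\mathbb R^d,\quad u_i(t)\in\mathbb R^m .$$
At time $t$ it receives $a_i(t)$ units of the resource and consumes $u_i^\top H_iu_i$. It sells an amount $e_i(t)\le a_i(t)-u_i^\top H_iu_i$ at the price $\lambda_t$. The total supply, or *cap*, is $C(t)=\sum_i a_i(t)$, and we write $c_t=\sqrt{C(t)}$. Two assumptions hold throughout.

**Assumption 1.** Each $(A_i,B_i)$ is controllable. The matrices $H_i$ and the utility weights $Q_i,R_i$ are symmetric positive definite.

**Assumption 2.** We have $a_i(t)\ge0$, the cap is positive and nonincreasing, and $c_{t+1}/c_t\to r\in(0,1]$.

### B. Competitive Equilibrium

The payoff of agent $i$ is
$$\sum_{t=0}^\infty\big[-x_i(t)^\top Q_ix_i(t)-u_i(t)^\top R_iu_i(t)+\lambda_te_i(t)\big],\tag{1}$$
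understood as the upper limit of the partial sums.

**Definition 1.** A triple $(\lambda,u,e)$ is a *competitive equilibrium* if each $(u_i,e_i)$ maximizes (1), these series converge, and $\sum_ie_i(t)=0$ for all $t$.

Symbols without an agent index denote stacked vectors and block diagonal matrices. Put
$$J(x(0),u)=\sum_{t\ge0}\big[x(t)^\top Qx(t)+u(t)^\top Ru(t)\big].$$
A control is *feasible* if $J<\infty$ and $u(t)^\top Hu(t)\le C(t)$ for all $t$. The set $\mathcal X_0$ of initial states with a feasible control is convex and does not depend on $Q,R$. It contains a neighborhood of the origin, and it is all of $\mathbb R^{nd}$ if $A$ is Schur.

### C. Social Shaping Problem

**Definition 2.** Social shaping is *solvable at* $x(0)$ if, for every $\lambda^\dagger>0$, there is $\delta>0$ such that all weights $Q,R\le\delta I$ admit an equilibrium with $\sup_t\lambda_t\le\lambda^\dagger$.

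In [1] only $Q$ is bounded. We also bound $R$ because an unstable agent must act whatever its state weight. For Schur agents the bound on $R$ will not be needed.

The governing quantity is
$$\varrho=\max_{\mu\in\operatorname{spec}A}\ \min\big(|\mu|,\,1/|\mu|\big)\in[0,1],\tag{2}$$
where a zero eigenvalue contributes $0$. Thus $\varrho<1$ exactly when $A$ has no eigenvalue on the unit circle.

## III. Existence and Structure of Equilibria

In this section, we describe equilibria through the state and costate equations
$$x(t+1)=Ax(t)+Bu(t),\qquad p(t)=Qx(t)+A^\top p(t+1).\tag{3}$$

Let $\sigma\in(0,1]$ be such that no eigenvalue of $A$ has modulus $\sigma$ or $1/\sigma$. Let $\Pi$ be the spectral projector of $A$ for $|\mu|<\sigma$, and let $\Gamma$ be that of $A^\top$ for $|\mu|>1/\sigma$. Define
$$\begin{aligned}(\mathcal G_xu)(t)&=\sum_{s<t}A^{t-s-1}\Pi Bu(s)-\sum_{s\ge t}A^{t-s-1}(I-\Pi)Bu(s),\\(\mathcal G_py)(t)&=\sum_{s\ge t}(A^\top)^{s-t}(I-\Gamma)y(s)-\sum_{s<t}(A^\top)^{s-t}\Gamma y(s).\end{aligned}\tag{4}$$
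Negative powers act on the ranges of $I-\Pi$ and $\Gamma$, where they are defined.

**Lemma 1.** *Let $w_{t+1}/w_t\to\sigma$.*

*(i) The operators (4) are bounded for $\|\cdot\|_w$, and the sequences $A^t\Pi$ and $(A^\top)^{-t}\Gamma$ have finite $w$-norm.*

*(ii) If $\|u\|_w<\infty$, then $(\mathcal G_xu,\ \mathcal G_pQ\mathcal G_xu)$ solves (3). Every solution with $x,u,p$ of finite $w$-norm satisfies*
$$x(t)=A^t\Pi x(0)+(\mathcal G_xu)(t),\qquad p(t)=(A^\top)^{-t}\Gamma p(0)+(\mathcal G_pQx)(t).\tag{5}$$

*(iii) If $\varrho<1$, the projectors and operators are the same for all $\sigma\in(\varrho,1]$, and with these, (5) holds for every solution of at most polynomial growth.*

*Proof.* There is $\theta<1$ such that each matrix coefficient in (4) has norm at most $K\sigma^{t-s}\theta^{|t-s|}$, and the two sequences in (i) are $O((\theta\sigma)^t)$. Also $w_s/w_t\le K'\sigma^{s-t}\theta^{-|t-s|/2}$. This gives (i).

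The first claim in (ii) follows by substitution. For (5), iterate the equations for $\Pi x$ and $\Gamma p$ forward from time $0$, and those for $(I-\Pi)x$ and $(I-\Gamma)p$ backward from time $T$. By the same estimates, the remainders vanish as $T\to\infty$.

For (iii), no eigenvalue has modulus strictly between $\varrho$ and $1/\varrho$. Apply (ii) with $\sigma=1$ and $w_t=(1+t)^k$. ∎

**Lemma 2.** *At every equilibrium, $u$ is feasible, and there is a costate $p$ of at most polynomial growth that satisfies (3) and*
$$\lambda_t\ge0,\qquad\lambda_t\big(C(t)-u(t)^\top Hu(t)\big)=0,\qquad W_tu(t)=-B^\top p(t+1),\tag{6}$$
*where $W_t=R+\lambda_tH$.*

*Proof.* Summing the payoffs and the trading constraints over $i$ shows that $u$ is feasible. If $\lambda_t<0$, an agent gains by lowering $e_i(t)$. If $\lambda_t>0$, every trading constraint is tight. This gives the first two conditions.

Let $\Pi_0$ be the spectral projector of $A$ for $|\mu|<1$. Let $\tilde p$ solve the costate equation with
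$$\Pi_0^\top\tilde p(t)=\sum_{s\ge t}(A^\top)^{s-t}\Pi_0^\top Qx(s),\qquad(I-\Pi_0^\top)\tilde p(0)=0 .$$
Since $x$ is bounded, $\tilde p$ grows at most polynomially.

For finitely supported $\Delta u$, put $\mathcal L\Delta u=\sum_tA^{-t-1}(I-\Pi_0)B\Delta u(t)$. If $\mathcal L\Delta u=0$, the response $\Delta x$ from $\Delta x(0)=0$ decays exponentially. Each agent may add any multiple of $\Delta u_i$ to its control and trade the change in consumption. The sum of the resulting first-order conditions is
$$0=\sum_t\big[x^\top Q\Delta x+u^\top W_t\Delta u\big]=\sum_t\big[B^\top\tilde p(t+1)+W_tu(t)\big]^\top\Delta u(t),$$
by summation by parts. The last functional therefore vanishes on $\ker\mathcal L$, so it equals $-\pi^\top\mathcal L$ for some vector $\pi$. Take $p(t)=\tilde p(t)+(A^\top)^{-t}(I-\Pi_0^\top)\pi$. ∎

Multiplying the last equation of (6) by $u(t)^\top$ gives
$$\lambda_tC(t)\le-u(t)^\top B^\top p(t+1),\qquad\text{so}\qquad\lambda_t\le\|H^{-1/2}B^\top\|\,\frac{\|p(t+1)\|}{c_t}.\tag{7}$$

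**Lemma 3.** *Let $\varrho<1$, and let $(\lambda,x,u,p)$ satisfy the conclusions of Lemma 2. Then $(\lambda,u)$ is part of an equilibrium. For every control $u'$ that is feasible from a state $x'(0)$,*
$$J(x'(0),u')-J(x(0),u)\ge2p(0)^\top\Delta x(0)+\sum_t\Delta u^\top R\,\Delta u,\tag{8}$$
*where $\Delta x=x'-x$ and $\Delta u=u'-u$. If $A$ is Schur, the equilibrium price is unique.*

*Proof.* Since $x\in\ell^2$, (5) with $\sigma=1$ gives $p\in\ell^2$. Hence $\sum_t\lambda_tC(t)<\infty$ by (7). For any trajectory $(x',u')$, equations (3) and (6) give
$$\begin{aligned}&\sum_{t<T}\big[x'^\top Qx'+u'^\top W_tu'-x^\top Qx-u^\top W_tu\big]\\&\quad=2p(0)^\top\Delta x(0)-2p(T)^\top\Delta x(T)+\sum_{t<T}\big[\Delta x^\top Q\Delta x+\Delta u^\top W_t\Delta u\big].\end{aligned}\tag{9}$$
This identity also holds for each agent separately.

Put $e_i=a_i-u_i^\top H_iu_i-(C-u^\top Hu)/n$, as in [1]. These trades balance, and (1) converges because $0\le a_i\le C$. Any competing plan pays at most
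$$\sum_t\lambda_ta_i(t)-\sum_t\big[x_i'^\top Q_ix_i'+u_i'^\top(R_i+\lambda_tH_i)u_i'\big],$$
with equality for $(u_i,e_i)$. This expression is $-\infty$ unless $x_i'(t)\to0$. In that case (9) shows that the competing plan is no better.

For feasible $u'$ we have $\lambda_tu'^\top Hu'\le\lambda_tu^\top Hu$, so (9) gives (8). In particular the equilibrium control is unique. If $A$ is Schur, then $\Gamma=0$, so (5) determines $p$ and (6) determines $\lambda$. ∎

**Proposition 1.** *Let $\varrho<1$ and $x(0)\in\operatorname{int}\mathcal X_0$. Then an equilibrium exists. There is $K_0$, independent of $Q$ and $R$, such that every equilibrium costate satisfies $\|p(0)\|\le K_0\max(\|Q\|,\|R\|)$.*

*Proof.* The least feasible cost for $Q=I$, $R=I$ is convex and finite on $\mathcal X_0$. It is therefore at most some $M$ on a closed ball of radius $\epsilon>0$ about $x(0)$. Applying (8) on this ball gives the bound with $K_0=M/(2\epsilon)$.

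For existence, minimize the first $N$ terms of $J$ subject to the first $N$ caps. The control $u=0$ is a Slater point, so (3) and (6) hold for $t<N$ with $p^N(N)=0$. The argument above, using (9) with $T=N$, bounds $p^N(0)$ uniformly in $N$. The optimal costs are bounded, so $x^N(t)$ is bounded uniformly in $N$ and $t<N$.

Take $\sigma=1$. The recursion for $\Gamma p^N$ is stable forward in time, and that for $(I-\Gamma)p^N$ is stable backward. Hence $p^N(t)$ is uniformly bounded, and (7) bounds $\lambda^N_t$ for each $t$. A diagonal subsequence converges pointwise. Its limit satisfies (3), (6) and the caps, has bounded costate, and has finite cost by Fatou's lemma. Lemma 3 applies. ∎

## IV. A Speed Limit for Social Shaping

### A. Slow Decline

**Theorem 1.** *Suppose $r>\varrho$.*

*(i) For each $x(0)\in\operatorname{int}\mathcal X_0$, equilibria exist, and there is $K$, independent of $Q$ and $R$, such that they all satisfy*
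$$\sup_t\lambda_t\le K\max(\|Q\|,\|R\|).$$
*If $A$ is Schur, the bound is $K\|Q\|$.*

*(ii) There is $\kappa=\kappa(A,B,r)>0$ such that, if $\|Q\|\|R^{-1}\|\le\kappa$, every equilibrium price is eventually zero.*

*Proof.* (i) Since $\varrho<1$, Proposition 1 and (5) apply. Use Lemma 1 with $\sigma=r$ and $w=c$. The cap gives $\|u\|_c\le\|H^{-1/2}\|$, so $\|x\|_c$ is bounded independently of the weights. Consequently
$$\|p\|_c\le K_1\big(\|\Gamma p(0)\|+\|Q\|\big).$$
Now use (7), $c_{t+1}\le c_t$ and Proposition 1. If $A$ is Schur, then $\Gamma=0$.

(ii) Fix $\sigma\in(\varrho,r)$. By (5) and (6), $u=b-\mathcal Mu$, where $b(t)=O(\sigma^t)$ and
$$(\mathcal Mu)(t)=W_t^{-1}B^\top(\mathcal G_pQ\mathcal G_xu)(t+1).$$
We have $\|W_t^{-1}\|\le\|R^{-1}\|$. So for small $\kappa$, the operator $\mathcal M$ is a contraction both for $w_t=1$ and for $w_t=\sigma^t$. The first fact gives $u=\sum_k(-\mathcal M)^kb$, and the second then gives $u(t)=O(\sigma^t)=o(c_t)$. The cap is eventually slack, so the price is eventually zero. ∎

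### B. Fast Decline

For the converse, we exclude weights that hide a mode from the price.

**Definition 3.** The weight $Q$ is *nondegenerate* if, for every $z\in\mathbb C\setminus\{0\}$, the equations
$$A\xi=z\xi,\qquad(I-zA^\top)\pi=Q\xi,\qquad B^\top\pi=0\tag{10}$$
force $\xi=\pi=0$.

**Lemma 4.** *The degenerate tuples $(Q_1,\dots,Q_n)$ lie in a proper algebraic subset of the tuples of symmetric matrices.*

*Proof.* The equations decouple, so consider one agent. If $\xi=0$, controllability forces $\pi=0$. Hence only the finitely many eigenvalues $z$ matter. For each of them, failure means that all maximal minors of the linear system (10) vanish. A polynomial that vanishes on real symmetric matrices also vanishes on complex symmetric ones. It therefore suffices to find one complex symmetric $Q$ that works for this $z$.

Let $E=\ker(A-zI)$. Controllability gives $\dim E\le\operatorname{rank}B$. The annihilator of $(I-zA^\top)\ker B^\top$ under the bilinear pairing has dimension at least $\operatorname{rank}B$. Choose a subspace $E'$ of it with $\dim E'=\dim E$.

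Extend a basis $(g_j)$ of $E\cap E'$ by vectors $(f_k)$ to a basis of $E$, and by vectors $(f_k')$ to a basis of $E'$. All these vectors are jointly independent. Choose a symmetric $Q$ with $g_j^\top Qg_j=f_k'^\top Qf_k=1$ and with all other pairings among them zero, apart from those forced by symmetry. Then $Q$ pairs $E'$ with $E$ nondegenerately. By (10), $f^\top Q\xi=0$ for all $f\in E'$, so $\xi=0$. ∎

Let $k_*\ge1$ be the number of eigenvalues of $A$, with multiplicity, that attain the maximum in (2).

**Theorem 2.** *Suppose $r<\varrho$. There is $\kappa=\kappa(A,B,r)>0$ with the following property. If $Q$ is nondegenerate and $\|Q\|\|R^{-1}\|\le\kappa$, then for all $x(0)$ outside a set of Hausdorff dimension at most $nd-k_*$, every equilibrium satisfies*
$$\limsup_{t\to\infty}\lambda_t^{1/t}=\varrho/r>1 .$$

*Proof.* *Upper bound.* If $\varrho=1$, use (7) and the polynomial growth of $p$. If $\varrho<1$, Lemma 1 gives $p(t)=O(\sigma^t)$ for every $\sigma\in(\varrho,1]$, and (7) again applies.

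For the lower bound, call an equilibrium *exceptional* if $\limsup\lambda_t^{1/t}<\varrho/r$. Fix $\sigma\in(r,\varrho)$ above every value $\min(|\mu|,1/|\mu|)$ that is smaller than $\varrho$. Use this $\sigma$ in Lemma 1, with $w_t=\sigma^t$. Then $\|u\|_w<\infty$ and
$$\operatorname{rank}\Pi+\operatorname{rank}\Gamma=nd-k_* .$$

*Exceptional equilibria decay quickly.* By (6), $\|B^\top p(t+1)\|=O((1+\lambda_t)c_t)$. An exceptional equilibrium therefore has
$$\limsup_t\|B^\top p(t)\|^{1/t}<\varrho.\tag{11}$$
Subtract from $(x,p)$ the solution $(\mathcal G_xu,\mathcal G_pQ\mathcal G_xu)$, which is $O(\sigma^t)$. The remainder solves (3) with zero input. For large $t$, it is a finite sum $\sum_zz^t(\xi_z(t),\pi_z(t))$ with polynomial coefficients. Each $z$ is a nonzero eigenvalue of $A$ or the reciprocal of one, and each term solves the homogeneous equations.

By the choice of $\sigma$, either $|z|<\sigma$ or $|z|\ge\varrho$. In the second case, (11) forces $B^\top\pi_z\equiv0$. If such a term were nonzero, the leading coefficient of $(\xi_z,\pi_z)$ would be a nonzero solution of (10). Hence only terms with $|z|<\sigma$ occur, and $\|x\|_w,\|p\|_w<\infty$.

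*Quickly decaying equilibria are rare.* By (6), $u(t)$ minimizes $v^\top Rv+2v^\top B^\top p(t+1)$ over the ellipsoid $v^\top Hv\le C(t)$. Take two exceptional equilibria, possibly from different initial states, and write $\Delta$ for their difference. Adding the two variational inequalities gives
$$\|\Delta u(t)\|\le\|R^{-1}\|\,\|B\|\,\|\Delta p(t+1)\| .$$
By (5), for some $K=K(A,B,\sigma)$,
$$\|\Delta x\|_w\le K\big(\|\Pi\Delta x(0)\|+\|R^{-1}\|\|\Delta p\|_w\big),\qquad\|\Delta p\|_w\le K\big(\|\Gamma\Delta p(0)\|+\|Q\|\|\Delta x\|_w\big).$$
With $\kappa=1/(2K^2)$, we obtain
$$\|\Delta x(0)\|\le2K\|\Pi\Delta x(0)\|+2K^2\|R^{-1}\|\,\|\Gamma\Delta p(0)\|.$$
On exceptional equilibria, $x(0)$ is thus a Lipschitz function of $(\Pi x(0),\Gamma p(0))$. This pair lies in a space of dimension $nd-k_*$, and Lipschitz maps do not increase Hausdorff dimension. ∎

**Corollary 1.** *If $r>\varrho$, social shaping is solvable at every $x(0)\in\operatorname{int}\mathcal X_0$. If $r<\varrho$, it is unsolvable at almost every $x(0)$. The latter also holds if $R$ is fixed and only $Q$ is bounded.*

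*Proof.* In the first case, take $\delta=\lambda^\dagger/K$ in Theorem 1. In the second, use Lemma 4 to choose a sequence of weights that satisfies the hypotheses of Theorem 2, with $Q\to0$ and with $R$ either fixed or tending to zero. The union of the countably many exceptional sets is null. ∎

## V. Price Trajectories within the Speed Limit

Theorem 1(ii) recovers the vanishing price of [1] when $Q$ is small relative to $R$. In this section, we show what can happen without that restriction, even when $\varrho=0$.

Call a MAS *standard* if its agents are identical, $A_i$ is nilpotent, $H_i=I$, and $a_i(t)=r^{2t}$ with $r\in(0,1)$. By Lemma 3 and Theorem 1, a standard MAS has a unique and bounded equilibrium price from every initial state.

### A. Exact Simulation of Circuits

A *circuit* with input $z\in\mathbb R^\ell$ has gates $g_j=\xi_j^+$ for $j=1,\dots,G$. Here $\xi_j$ is a linear form in $z,g_1,\dots,g_{j-1}$. The output $F(z)\in\mathbb R^\ell$ is linear in $z$ and the gates. We write $\xi_j(z)$ for the value of $\xi_j$ on input $z$.

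**Proposition 2.** *Fix a circuit, $r\in(0,1)$, $\varepsilon\in(0,1)$, $n\ge1$ and $1\le\ell_0\le\ell$. There are a standard MAS of $n$ agents, a period $P$ and an affine map $z\mapsto x(0)$ with the following properties. Whenever $z_k=F^k(z)$ lies in $[0,1]^\ell$ for all $k\ge0$:*

*(i) $\lambda_{kP+j-1}=(z_k)_j$ for $k\ge0$ and $1\le j\le\ell_0$;*

*(ii) all other prices are at most $\varepsilon$;*

*(iii) the price is eventually zero if and only if $z_k=0$ for some $k$.*

*If $r$ and the circuit are rational, so are all the data.*

*Proof.* If one agent satisfies (3) and (6) with cap $r^{2t}$, then $n$ copies satisfy them with cap $nr^{2t}$ and the same price. So let $n=1$.

The functions $\xi_j(z)$ and $F(z)$ are continuous and positively homogeneous. Choose $M\ge1$ with $|\xi_j(z)|\le M|z|_1$ and $|F(z)|_1\le M|z|_1$. Then choose a rational $\eta>0$ with $\eta M\ell\le\varepsilon r^2$. Put $P=(G+2)L$, where the integer $L>\ell$ will be taken large.

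*Step 1: the cost of one period.* A period contains the scalar variables listed below, called *nodes*. Each node $\nu$ has its own time offset $\tau_\nu\in[0,P-1]$. A bar denotes a node of the preceding period.

Let $\hat\xi_j$ and $\hat F$ be the linear expressions obtained from the circuit by substituting $\bar y$ for $z$ and $\bar s-\beta_i$ for $g_i$.

| Nodes | Offsets | Quadratic form |
|---|---|---|
| output $o_j$, $j\le\ell_0$ | $j-1$ | $(o_j-\bar s)^2-2\eta^{-1}\bar y_j(o_j-\bar s)$ |
| pair $\alpha_j,\beta_j$, $j\le G$ | $jL,\ jL+1$ | $(\alpha_j-\bar s-\hat\xi_j)^2+(\beta_j-\bar s+\hat\xi_j)^2-\hat\xi_j^2$ |
| clock $s$ | $P-L$ | $(s-\bar s)^2-2(\mathbf 1^\top\hat F)(s-\bar s)$ |
| register $y_j$, $j\le\ell$ | $P-L+j$ | $(y_j-\hat F_j)^2$ |

Weight each form by $r^{2\tau}$, where $\tau$ is the first offset in its row. Let $\Phi(\bar v,v)$ be the weighted sum, where $v$ is the vector of nodes.

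*Step 2: a time-invariant agent.* Give the agent one input channel $u_\nu$ per node. Its state is $x(t)=(u(t-1),\dots,u(t-2P))$, so inputs at negative times form the initial state. This shift register is controllable and nilpotent. Among the entries of $x(t)$ are
$$U_\nu=u_\nu(t-P+\tau_\nu),\qquad\bar U_\nu=u_\nu(t-2P+\tau_\nu).$$
Define
$$\Psi(x)=\Phi\big((r^{P-\tau_\nu}\bar U_\nu)_\nu,\ (r^{-\tau_\nu}U_\nu)_\nu\big),$$
$$x^\top Qx=\Psi(x)-\sum_\nu U_\nu^2+\frac{\|x\|^2}{2P+1},\qquad R=\frac{I}{2P+1}.$$

To check that $Q>0$, absorb the weight $r^{2\tau}$ of each form into its variables. The form's own nodes become $U_\nu$, or $U_\nu/r$ for $\beta_j$. Every other node in the form is at least $L-\ell$ steps earlier, so it carries a factor of at most $r^{L-\ell}$. The number of forms and their coefficients do not depend on $L$. Hence
$$\Psi(x)\ge\sum_\nu U_\nu^2-Kr^{L-\ell}\|x\|^2$$
with $K$ independent of $L$. Since $P$ is linear in $L$, we have $Q>0$ for large $L$.

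Each input entry at a nonnegative time occurs once in the control cost, $2P$ times in a state, and once as some $U_\nu$. Therefore
$$J(x(0),u)=\sum_{t\ge0}\Psi(x(t))+\text{a function of }x(0).\tag{12}$$

*Step 3: the candidate control.* In period $k\ge0$, define the node vector $v^k$ by
$$o_j=s=1,\qquad\alpha_j=1-\eta\,\xi_j(z_k)^-,\qquad\beta_j=1-\eta\,\xi_j(z_k)^+,\qquad y=\eta z_{k+1}.$$
In period $-1$, put $s=1$, $y=\eta z$, and all other nodes equal to zero. Set
$$u_\nu(kP+\tau_\nu)=r^{kP+\tau_\nu}v^k_\nu\qquad(k\ge-1),$$
and let all other input entries be zero. This defines $x(0)$ as an affine function of $z$.

All node values lie in $[0,1]$, and at most one channel is nonzero at each time. So $u$ is feasible, and the cap is tight whenever the current node equals $1$. In period $k\ge0$, we have $\hat\xi_j=\eta\xi_j(z_k)$ and $\hat F=\eta z_{k+1}$.

*Step 4: stationarity.* If $P$ does not divide $t$, all arguments of $\Phi$ in $\Psi(x(t))$ vanish, and so does its gradient. Apart from a constant, the other terms of (12) sum to $\sum_{k\ge0}r^{2kP}\Phi(v^{k-1},v^k)$. Thus the derivative of $J$ vanishes in every input entry that is not a node.

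For a pair, the two expressions in parentheses equal $-\hat\xi_j^+$ and $-\hat\xi_j^-$. The coefficient of $d\hat\xi_j$ in half the differential is therefore
$$\hat\xi_j^+-\hat\xi_j^--\hat\xi_j=0 .$$
This cancellation is what prevents a gate from disturbing its inputs. The half-differentials of the four kinds of form are, in order,
$$-(z_k)_j\,d(o_j-\bar s),\qquad-\hat\xi_j^+d(\alpha_j-\bar s)-\hat\xi_j^-d(\beta_j-\bar s),\qquad-\eta|z_{k+1}|_1\,d(s-\bar s),\qquad0 .$$
At the node with time $t=kP+\tau_\nu$, it follows that $\tfrac12\partial J/\partial v_\nu^k=-r^{2t}\lambda_t$, where
$$\lambda_t=\begin{cases}(z_k)_j&\text{at }o_j,\\ \eta\,\xi_j(z_k)^+&\text{at }\alpha_j,\\ r^{-2}\eta\,\xi_j(z_k)^-&\text{at }\beta_j,\\ \eta|z_{k+1}|_1-r^{2L}\Sigma_{k+1}&\text{at }s,\\ 0&\text{at }y_j.\end{cases}\tag{13}$$
Here $\Sigma_k$ collects the coefficients of $d\bar s$ in period $k$:
$$\Sigma_k=\sum_{j\le\ell_0}r^{2j-2}(z_k)_j+\eta\sum_{j\le G}r^{2jL}|\xi_j(z_k)|+\eta r^{2(P-L)}|z_{k+1}|_1\le\big(1+(G+1)M\big)|z_k|_1 .$$
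Take $L$ so large that $r^{2L}(1+(G+1)M)\le\eta/2$. The clock price then lies between $\tfrac12\eta|z_{k+1}|_1$ and $\eta|z_{k+1}|_1$. Put $\lambda_t=0$ at all times without a node.

All prices are nonnegative, and a price is positive only at a node whose value is $1$. Hence complementarity holds, and $\tfrac12\partial J/\partial u(t)=-\lambda_tu(t)$. With the finite sum $p(t)=\sum_{j\ge0}(A^\top)^jQx(t+j)$, the left side equals $Ru(t)+B^\top p(t+1)$. Thus (3) and (6) hold, and by Lemma 3 this is the unique equilibrium price.

Claims (i) and (ii) follow from (13) and the choice of $\eta$. If some $z_k=0$, all prices vanish from period $k$ on. Otherwise every clock price is positive. This proves (iii). ∎

### B. Chaotic and Undecidable Prices

**Theorem 3.** *Let $r,\varepsilon\in(0,1)$ and $n\ge1$. Let $F:[0,1]^{\ell_0}\to[0,1]^{\ell_0}$ be continuous and affine on each of finitely many polyhedral pieces. There are a standard MAS of $n$ agents, a period $P$ and an affine map $z\mapsto x(0)$ such that, for every $z\in[0,1]^{\ell_0}$,*
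$$(\lambda_{kP},\dots,\lambda_{kP+\ell_0-1})=F^k(z)\qquad(k\ge0),$$
*and all other prices are at most $\varepsilon$.*

*Proof.* A continuous piecewise affine function on a cube is a finite maximum of finite minima of affine functions [13]. Append a coordinate that is held at $1$, so that these affine functions become linear. The identities $\max(a,b)=b+(a-b)^+$ and $\min(a,b)=a-(a-b)^+$ then give a circuit. Apply Proposition 2. ∎

For instance, under any geometric decline there is a MAS whose price, from these initial states, obeys the tent map $\lambda_{(k+1)P}=1-|2\lambda_{kP}-1|$.

**Theorem 4.** *Let $r\in(0,1)$ be rational, $\varepsilon\in(0,1)$ and $n\ge1$. There are a fixed standard MAS of $n$ agents with rational data and a computable sequence of rational initial states. From each of these states, exactly one of the following holds:*

*(a) the price equals $1$ at some time and is eventually zero;*

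*(b) the price never exceeds $\varepsilon$ and is positive infinitely often.*

*No algorithm decides, from the index of the initial state, which case holds.*

*Proof.* There is a two-counter machine whose halting problem, given the initial counters, is undecidable [14]. Each instruction either increments a counter, or tests one and decrements it if it is nonzero. We use a familiar type of encoding by piecewise linear maps; compare [10], [15].

Represent a running configuration by $z=(0,\chi,\gamma_1,\gamma_2)$. Here $\chi$ is the indicator vector of the current instruction, and $\gamma_j=2^{-N_j}$ when counter $j$ holds $N_j$. Put $\iota=\sum_q\chi_q$. Then $\zeta_j=(2\gamma_j-\iota)^+$ indicates that $N_j=0$.

For a transition $b$ leaving instruction $q$, define $g_b$ as follows:

- $g_b=\chi_q$ for an increment;
- $g_b=(\chi_q+\zeta_j-\iota)^+$ for the zero branch of a test of counter $j$;
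- $g_b=(\chi_q-\zeta_j)^+$ for the other branch.

Thus $g_b$ indicates the transition taken. Let $D_{bj}\in\{-1,0,1\}$ be its change to counter $j$. Define $F(z)=(h',\chi',\gamma_1',\gamma_2')$ by
$$h'=\sum_{b\text{ halting}}g_b,\qquad\chi_q'=\sum_{b\text{ entering }q}g_b,\qquad\gamma_j'=\sum_{b\text{ not halting}}2^{-D_{bj}}(\gamma_j+g_b-\iota)^+ .$$
This rational circuit follows the machine while it runs. A halting transition leads to $(1,0,0,0)$, which is mapped to $0$. Proposition 2 with $\ell_0=1$ gives (a) if the machine halts and (b) otherwise. ∎

## VI. Illustrative Examples

### A. Affordability Requires a Lower Bound on the Weight

Take one scalar agent with $A=\tfrac12$, $B=R=H=1$, $Q=q$, $C(t)=16^{-t}$ and $0<x(0)\le2$. Here $r=\tfrac14<\varrho=\tfrac12$. We show that *the price is identically zero if $q\ge7/8$, and tends to infinity if $q<7/8$.*

The unconstrained LQR pole $\theta\in(0,\tfrac12)$ solves $\theta+1/\theta=\tfrac52+2q$. Thus $\theta\le\tfrac14$ exactly when $q\ge7/8$. In that case the control $u(t)=-(\tfrac12-\theta)\theta^tx(0)$ respects the cap, so the price is zero.

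For any $q$, equations (3) and (6) give
$$p(t+2)+p(t)=\Big(\frac52+\frac{2q}{1+\lambda_t}\Big)p(t+1).$$
We have $p(t)\to0$, and (8) applied to the zero trajectory gives $p(0)>0$. The coefficient exceeds $2$, so $p$ has no negative minimum, and hence $p\ge0$.

Therefore $D_t=p(t+1)-\theta p(t)$ satisfies $D_{t+1}\le D_t/\theta$. Since $D_t\to0$, no $D_t$ is negative. So $p(t)\ge\theta^tp(0)$, and
$$1+\lambda_t=\frac{p(t+1)}{|u(t)|}\ge\theta\,p(0)\,(4\theta)^t .$$
This diverges when $q<7/8$.

### B. Every Scarcity Pattern with Two States

Irregular prices also occur in small systems, here under a fast decline. Take one agent with
$$A=\begin{bmatrix}1/2&0\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad Q=\begin{bmatrix}95&84\\84&95\end{bmatrix},\quad R=8,\quad H=1,\quad C(t)=64^{-t}.$$
We show that *every set $S$ of nonnegative integers equals $\{t:\lambda_t>0\}$ for some initial state.*

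Let $\epsilon_t=1$ on $S$ and $\epsilon_t=-1$ elsewhere, and consider
$$\omega_t=\tfrac5{16}\big(1+\epsilon_{t+1}(1+\omega_{t+1})\big)-\tfrac1{64}\omega_{t+2}.\tag{14}$$
The right side is a contraction from the unit ball of $\ell^\infty$ into the ball of radius $61/64$. So (14) has a solution with $|\omega_t|<1$. Put $u(t)=8^{-t}$ and $\lambda_t=160(1+\omega_t)$ on $S$. Elsewhere put $u(t)=-8^{-t}\omega_t$ and $\lambda_t=0$. The cap and complementarity hold.

Write $x(t)=(\phi_{t-1},\phi_{t-2})^\top$. Let $p$ be the bounded costate, and put $Y_t=W_tu(t)+B^\top p(t+1)$. Direct computation gives
$$E_t:=Y_t-\tfrac12Y_{t+1}=200\phi_t+80(\phi_{t-1}+\phi_{t+1})+\lambda_tu(t)-\tfrac12\lambda_{t+1}u(t+1).$$
Since $u(t)=\phi_t-\phi_{t-1}/2$, equation (14) says exactly that $E_{t+1}=E_t/2$. With $u$ fixed, $E_0$ is affine in $\phi_{-1}$ with slope $200$, so some initial state gives $E_0=0$. Then $E\equiv0$, and $Y\equiv0$ because $Y$ is bounded. By Lemma 3, $\lambda$ is the equilibrium price.

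## VII. Conclusion

For quadratic MAS, upper bounds on the utility weights keep prices affordable from interior feasible states when the limiting ratio of successive caps exceeds $\varrho^2$. When the ratio is below $\varrho^2$, such bounds fail from almost every state. Within the limit, prices are bounded, but in suitably constructed systems they can follow any continuous piecewise affine self-map of a cube.

Three questions remain open: the critical case $r=\varrho$, the existence of equilibria when $\varrho=1$, and whether Theorems 3 and 4 hold with a state dimension independent of $r$.
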